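\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Scaffolding Sets by Counting Triples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A collection of sets is \emph{scaffolding} if every predictor that is multi-calibrated on it is close to the true outcome probabilities. Burhanpurkar, Deng, Dwork, and Zhang proved that cutting a good low-dimensional representation at its empirical quantiles produces such a collection. We give a short, self-contained proof of their theorem. It consists of one orthogonal projection and a count of the ways in which three fresh points can share a bin. No concentration inequality is used. The constants are explicit, and for $B$ bins on each of $r$ coordinates the required sample size falls from order $B\log(rB)$ to $B$.
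\end{abstract}

\section{Introduction}

A predictor is \emph{calibrated} if, among the instances to which it gives the score $v$, a fraction $v$ have a positive outcome. This says little about accuracy, since the constant predictor that reports the base rate is calibrated. \emph{Multi-calibration}, due to H\'ebert-Johnson, Kim, Reingold, and Rothblum~\cite{HKRR}, asks for calibration within each member of a collection of sets. Its strength depends on the collection.

Burhanpurkar, Deng, Dwork, and Zhang~\cite{BDDZ} showed that a small collection, learned from data, can be strong enough to force accuracy. They start from a representation $\hat h:\R^d\to\R^r$ and cut each coordinate into $B$ bins at the quantiles of $n$ training points. Suppose that the true probability is $p^*=w\circ h$, where $w$ is $(\beta,L)$-H\"older and $\hat h$ has mean squared distance $e_h$ from $h$. Their main theorem~\cite[Section~3.1.2]{BDDZ} states that, under a density condition on the coordinates of $\hat h$ and for $n\ge cB\log(rB)$, every predictor $\hat p$ that is $\alpha_n$-multi-calibrated on the resulting cells satisfies
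\begin{equation}\label{eq:source}
\E[(\hat p(X)-p^*(X))^2]\lesssim L^2\Big(\frac{r^\beta}{B^{2\beta}}+e_h^\beta\Big)+\alpha_n^2 .
\end{equation}

Their proof breaks the error into four terms and then shows that, with high probability, all the cells are small at once. For this it adapts a lemma of Kumar, Liang, and Ma~\cite[Lemma~4.3]{KLM}: if $n\ge cB\log(B/\delta)$, then with probability at least $1-\delta$ every quantile bin has mass between $1/(2B)$ and $2/B$. That lemma needs a discretization argument of its own. As its authors note, a direct Chernoff or VC argument would ask for about $B^2$ samples.

The left side of~\eqref{eq:source} is an average over one test point, so it is enough to answer an easier question: \emph{How large, in mean square, is the bin that contains the test point?} The squared mass of that bin is the chance that two more points fall into it. Three points can share a bin only if their ranks are close, and such triples of ranks are easy to count.

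\paragraph{Our Contributions.}
\begin{enumerate}
\item We prove~\eqref{eq:source} for all $r$, $B$, $\beta$, $L$ and all multi-calibrated predictors (Theorem~\ref{thm:main}). One projection replaces the four-term decomposition. One ratio of binomial coefficients replaces the lemma of~\cite{KLM}, the union bound over coordinates, and the treatment of the failure event.

\item The same proof gives slightly more. It needs only $n\ge B$, and the coefficient of $\alpha_n^2$ is $1$. It also yields the convergence rate of~\cite{BDDZ} for the cell-average predictor, without logarithmic factors (Corollary~\ref{cor:rate}).

\item We state the density condition in the form in which the proof in~\cite{BDDZ} uses it: each coordinate has a density bounded below on an interval. Section~\ref{sec:density} shows that~\eqref{eq:source} is false in general under looser readings of the condition, and proves what remains true under them. The main proof does not depend on that section.
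\end{enumerate}

\subsection{Additional Related Work}

The theorem, the algorithm, and the idea of conditioning on both the score and the cell belong to~\cite{BDDZ}. We know of no other proof of~\eqref{eq:source}. Globus-Harris \emph{et al.}~\cite{GHKRS} later characterized, by a weak learning condition, the classes for which multi-calibration implies Bayes optimality. Their characterization takes the class as given and does not supply the estimate for random cells that is needed here.

Both of our ingredients are classical in kind. The projection identity is the decomposition of squared error into calibration loss and grouping loss; see~\cite{Murphy,KullFlach,Tasche}. Sun, Song, and Hero~\cite{SSH} use it to study quantile binning of a one-dimensional score. The distribution-free behavior of blocks between order statistics goes back to Wilks~\cite{Wilks} and Tukey~\cite{Tukey}. Ranking fresh points among the sample is the basic device of conformal prediction~\cite{ABB}, and~\cite{Marques} treats several fresh points at once. Duroux and Scornet~\cite{DS} bound the mean squared side length of the cell containing a query point in a median forest, using moments of Beta distributions. One could also obtain our estimate~\eqref{eq:count} by reducing to uniform variables and integrating against the Beta law of their spacings. The count makes those steps unnecessary. The variance calculation in Corollary~\ref{cor:rate} is the standard one for partitioning estimates~\cite[Chapter~4]{GKKW}.

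\section{Preliminaries}

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ is the Euclidean norm. For $\beta\in(0,1]$ and $L>0$, the class $\cF(\beta,L)$ consists of the functions $w:\R^r\to\R$ with $|w(u)-w(u')|\le L\|u-u'\|^\beta$ for all $u,u'$. A predictor is a measurable map $\R^d\to[0,1]$.

\paragraph{Data Generation Model.}
The test pair $(X,Y)$ takes values in $\R^d\times\{0,1\}$, and $p^*(X)=\E[Y\mid X]$. The training pairs $(X_i,Y_i)$ are independent copies of it. We let $D$ stand for all the data and randomness used to build the sets and the predictor, so $D$ is independent of $(X,Y)$. The symbol $\E_X$ means expectation with $D$ held fixed, and $\E_{X,D}$ averages over $D$ as well. The representation $\hat h$ is fixed, with $\hat h(X)\in[-C,C]^r$. If it was learned from a separate sample, we condition on that sample. The law of its $j$-th coordinate $\hat h_j(X)$ is $\mu_j$.

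\subsection{Multi-calibration}

Let $\cS=\{S_1,\dots,S_K\}$ be a partition of the instances, and let $G(x)$ be the index of the set containing $x$. Given a predictor $\hat p$, and holding $D$ fixed, put
\[
q(X)=\E[Y\mid \hat p(X),G(X)]=\E[p^*(X)\mid \hat p(X),G(X)].
\]

\begin{Definition}[Multi-calibration~\cite{HKRR}, in the form used in~\cite{BDDZ}]
The predictor $\hat p$ is $\alpha$-multi-calibrated with respect to $\cS$ if $|q(X)-\hat p(X)|\le\alpha$ almost surely. Equivalently, $|\E[Y-\hat p(X)\mid \hat p(X)=v,\,X\in S_k]|\le\alpha$ for almost every value $(v,k)$ of $(\hat p(X),G(X))$.
\end{Definition}

\section{Main Results}

\subsection{Algorithm Description}

The Scaffolding Set Algorithm~\cite[Algorithm~1]{BDDZ} receives $\hat h$, an integer $B\ge1$, and the points $X_1,\dots,X_n$.
\begin{enumerate}
\item For $j\in[r]$ and $1\le b<B$, let $t_{j,b}$ be the $b/B$-quantile of the \emph{training values} $\hat h_j(X_1),\dots,\hat h_j(X_n)$, that is, the $\lceil bn/B\rceil$-th smallest of them. The \emph{bins} of coordinate $j$ are the intervals $[-C,t_{j,1}],\,(t_{j,1},t_{j,2}],\dots,(t_{j,B-1},C]$.
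\item A \emph{cell} is a product of $r$ bins, one from each coordinate. The output $\cS$ consists of the preimages under $\hat h$ of the $K=B^r$ cells.
\end{enumerate}
We write $I_j(x)$ for the bin of coordinate $j$ that contains $\hat h_j(x)$. When $\mu_j$ has no atoms, there are almost surely no ties, and each bin is an interval containing at most
\[
m=\lceil n/B\rceil
\]
training values. Our proof uses nothing else about the bins. It counts only values interior to a bin, so the assignment of endpoints does not matter.

\subsection{Accuracy Analysis}

\begin{Assumption}\label{ass}
(a) There are $w\in\cF(\beta,L)$ and $h:\R^d\to\R^r$ with $p^*=w\circ h$ and $e_h=\E_X\|\hat h(X)-h(X)\|^2<\infty$.

(b) For each $j\in[r]$, the law $\mu_j$ is concentrated on an interval $J_j\subseteq[-C,C]$, where it has a density that is at least $\kappa>0$.
\end{Assumption}

Part (b) concerns only the marginals, so the coordinates of $\hat h(X)$ may depend on each other in any way. No upper bound on the densities is needed.

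\begin{Theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\cS$ be the output of the algorithm on $n\ge B$ points. If $\hat p$, which may depend on $D$ in any way, is $\alpha_n$-multi-calibrated with respect to $\cS$, then
\[
\E_{X,D}[(\hat p(X)-p^*(X))^2]\le \alpha_n^2+L^2\Big(\sqrt{e_h}+\frac{3\sqrt r}{\kappa B}\Big)^{2\beta}.
\]
\end{Theorem}

This contains~\eqref{eq:source}. The right side is at most $\alpha_n^2+2L^2\big(e_h^\beta+(3/\kappa)^{2\beta}r^\beta/B^{2\beta}\big)$, and every positive integer $n\ge 2B\log(rB)$ satisfies $n\ge B$.

The proof compares $\hat p$ with the function that evaluates $w$ at the center of each cell. Multi-calibration makes $\hat p$ as accurate as that function, up to $\alpha_n^2$, and the count shows that a typical point is near the center of its cell.

\begin{proof}
Let $z(X)\in\R^r$ be the point whose $j$-th coordinate is the midpoint of $I_j(X)\cap J_j$. For fixed $D$, it depends only on $G(X)$. We omit the argument $X$ from $\hat p,p^*,q,h,\hat h$ and $z$.

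\textbf{Step 1: Projection.} Fix $D$. Then $q$ is the orthogonal projection of $p^*$ onto the square-integrable functions of $(\hat p(X),G(X))$. Both $\hat p$ and $w(z)$ are such functions. Therefore
\begin{equation}\label{eq:proj}
\E_X(\hat p-p^*)^2=\E_X(\hat p-q)^2+\E_X(q-p^*)^2\le \alpha_n^2+\E_X(w(z)-p^*)^2 .
\end{equation}

\textbf{Step 2: Smoothness.} Since $p^*=w(h)$, the H\"older condition and the inequalities of Jensen and Minkowski give
\[
\E_{X,D}(w(z)-p^*)^2\le L^2\big(\E_{X,D}\|z-h\|^2\big)^\beta
\le L^2\Big(\sqrt{e_h}+\big(\E_{X,D}\|z-\hat h\|^2\big)^{1/2}\Big)^{2\beta}.
\]
Let $M_j=\mu_j(I_j(X))$. The interval $I_j(X)\cap J_j$ contains $\hat h_j$ and has length at most $M_j/\kappa$, so $\|z-\hat h\|^2\le\sum_{j=1}^r M_j^2/(4\kappa^2)$. It remains to show that $\E_{X,D}M_j^2\le 36/B^2$.

\textbf{Step 3: Counting.} Draw two more independent copies $X',X''$ of $X$. Given $D$ and $X$, the chance that both $\hat h_j(X')$ and $\hat h_j(X'')$ lie in $I_j(X)$ is $M_j^2$. Thus $\E_{X,D}M_j^2$ is the probability that the three fresh values $\hat h_j(X),\hat h_j(X'),\hat h_j(X'')$ share a bin.

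Sort these three together with the $n$ training values. All $n+3$ are i.i.d.\ without ties, so the ranks of the fresh values form a uniformly random $3$-element subset of $[n+3]$. If the fresh values share a bin, at most $m$ training values lie between the smallest and the largest of them. In that case the two larger ranks are among the $m+2$ integers following the smallest rank, which itself has at most $n+1$ possible values. Hence
\begin{equation}\label{eq:count}
\E_{X,D}M_j^2\le\frac{(n+1)\binom{m+2}{2}}{\binom{n+3}{3}}=\frac{3(m+1)(m+2)}{(n+2)(n+3)}\le\frac{36}{B^2},
\end{equation}
because $n\ge B$ gives $m+1\le 3n/B$ and $m+2\le 4n/B$.
\end{proof}

\begin{Remark}\label{rem}
Multi-calibration was used only to bound $\E_X(\hat p-q)^2$ in~\eqref{eq:proj}. The theorem therefore holds for \emph{every} predictor if $\alpha_n^2$ is replaced by $\E_{X,D}(\hat p-q)^2$. The approximate version in~\cite{BDDZ}, where only $|p^*-w\circ h|\le\epsilon$ is assumed, also follows. One more use of Minkowski's inequality in Step~2 gives the bound $\alpha_n^2+\big(\epsilon+L(\sqrt{e_h}+3\sqrt r/(\kappa B))^\beta\big)^2$.
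\end{Remark}

The first observation gives the rate for the predictor proposed in~\cite{BDDZ}, with no need to bound its calibration error in the worst cell.

\begin{Corollary}\label{cor:rate}
Let Assumption~\ref{ass} hold, and build $\cS$ from $n\ge B$ points. Draw $n$ further labeled points. On each $S_k$, let $\hat p$ be the average label of the new points in $S_k$, or $1/2$ if there are none. Then
\[
\E_{X,D}[(\hat p(X)-p^*(X))^2]\le \frac{B^r}{2(n+1)}+L^2\Big(\sqrt{e_h}+\frac{3\sqrt r}{\kappa B}\Big)^{2\beta}.
\]
For fixed $r$ and $\kappa$, and $B\asymp(L^2n)^{1/(r+2\beta)}$, this is $O\big(L^2e_h^\beta+L^{2r/(r+2\beta)}n^{-2\beta/(r+2\beta)}\big)$.
\end{Corollary}

\begin{proof}
Condition on $\cS$. Suppose $S_k$ has mass $\pi_k>0$ and receives $N_k$ of the new points. On $S_k$ we have $q=\E[Y\mid X\in S_k]$. Given $N_k$, the expectation of $(\hat p-q)^2$ there is at most $1/(4\max\{N_k,1\})\le 1/(2(N_k+1))$. Since $N_k$ is binomial,
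\[
\pi_k\,\E\frac1{N_k+1}=\frac{1-(1-\pi_k)^{n+1}}{n+1}\le\frac1{n+1}.
\]
Summing over $k$ gives $\E_{X,D}(\hat p-q)^2\le B^r/(2(n+1))$, and Remark~\ref{rem} applies.
\end{proof}

\section{The Role of the Density Condition}\label{sec:density}

In~\cite{BDDZ}, each $\mu_j$ is assumed to have a density that is ``bounded and positive'' on a compact set. The proof there uses this to conclude that a bin of mass $\Theta(1/B)$ has length $\Theta(1/B)$. Assumption~\ref{ass}(b) spells out what the upper bound on the length requires, and the dependence on $\kappa$ is part of the constant in~\eqref{eq:source}.

The wording could also be taken to allow a support with gaps, or a positive density with infimum zero. Two examples show that~\eqref{eq:source} does not extend to either case. The proofs for this section are in the appendix.

\begin{Proposition}\label{prop:counter}
Let $\beta\in(0,1]$ and let $B\ge3$ be odd. Let $R_n=\E_{X,D}(\hat p-p^*)^2$ for the $0$-multi-calibrated predictor $\hat p(X)=\E[Y\mid G(X)]$. In each case below there is a $p^*$, not depending on $B$, that satisfies Assumption~\ref{ass}(a) with $L=1$ and $h=\hat h$ and has the stated property.
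\begin{enumerate}
\item[(i)] If the coordinates of $\hat h(X)$ are independent and uniform on $[-1,-\frac12]\cup[\frac12,1]$, then $\lim_n R_n\ge\frac14\big(1-(1-1/B)^r\big)$.
\item[(ii)] If $r=1$, $a>0$, and $\hat h(X)$ has density $\frac{a+1}2|t|^a$ on $[-1,1]$, redefined to be $1$ at $t=0$, then $\lim_n R_n\ge\frac1{12}B^{-1-2/(a+1)}$.
\end{enumerate}
\end{Proposition}

Taking $r=1$ in (i), or $a$ large in (ii), contradicts~\eqref{eq:source} for every $\beta>1/2$, even if the constant may depend on the distribution. Taking $r=B$ in (i) contradicts it for every $\beta$ if the constant may not depend on $r$. Requiring $e_h>0$ changes nothing, since $h$ can be translated by an arbitrarily small vector and $w$ translated to match.

These examples leave open the case $\beta\le1/2$ with a constant that depends on $r$. In that case~\eqref{eq:source} holds under every reading of the condition, by a count with just one fresh point.

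\begin{Proposition}\label{prop:weak}
In Theorem~\ref{thm:main}, replace Assumption~\ref{ass}(b) by the requirement that no $\mu_j$ has an atom. Then
\[
\E_{X,D}[(\hat p(X)-p^*(X))^2]\le\alpha_n^2+2L^2\Big(e_h^\beta+rC^{2\beta}(6/B)^{\min\{1,2\beta\}}\Big).
\]
\end{Proposition}

\section{Conclusions and Future Directions}

The accuracy of scaffolding sets follows from two facts. A multi-calibrated predictor is nearly as accurate as any function of the cell, and three fresh points rarely share a quantile bin. The count needs the training and test values of $\hat h$ to be exchangeable. It would be interesting to find an equally short argument for a representation learned from the same points that determine the cuts.

\appendix

\section{More Proofs}

\subsection{Proof of Proposition~\ref{prop:counter}}

For fixed $D$, the error of $\hat p$ is the sum over cells of the mass of the cell times the variance of $p^*$ in it. Since $B$ is odd, no $b/B$ equals $1/2$. In both examples, each population $b/B$-quantile is therefore unique, and $t_{j,b}$ converges to it almost surely. The marginals have no atoms, so the mass of each cell and the integrals of $p^*$ and $(p^*)^2$ over it converge as well. By bounded convergence, $R_n$ tends to the error of the grid of population quantiles. The middle bin of that grid has endpoints $\pm\tau$, where $\mu_j([-\tau,\tau])=1/B$.

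(i) Let $A$ be the set of points in the support of $\hat h(X)$ with an even number of negative coordinates, and put $w(u)=\min\{1,\operatorname{dist}(u,A)\}$. A $1$-Lipschitz function with values in $[0,1]$ belongs to $\cF(\beta,1)$, so $w$ does. It equals $0$ on $A$ and $1$ on the rest of the support. Suppose a cell uses the middle bin in some coordinate. Changing the sign of that coordinate preserves the law of $\hat h(X)$ on the cell and exchanges the two values of $w$. Hence $p^*$ has variance $1/4$ there. Such cells have total mass $1-(1-1/B)^r$.

(ii) Let $w(t)$ be $(1+t)/2$ clipped to $[0,1]$, which again belongs to $\cF(\beta,1)$. Here $\tau^{a+1}=1/B$, and the middle bin alone contributes
\[
\int_{-\tau}^{\tau}\frac{t^2}{4}\cdot\frac{a+1}{2}|t|^a\,dt=\frac{a+1}{4(a+3)}\,\tau^{a+3}\ge\frac1{12}B^{-1-2/(a+1)}
\]
to the error. \qed

\subsection{Proof of Proposition~\ref{prop:weak}}

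Let $z_j$ now be the midpoint of $I_j(X)$, and let $\ell_j$ be its length. Inequality~\eqref{eq:proj} still holds, because $z$ is still a function of the cell.

Fix $t\in[-C,C]$. If $t\in I_j(X)$, then at most $m$ training values lie strictly between $t$ and $\hat h_j(X)$. So, among the $n+1$ training and test values, the test value is one of the $m+1$ nearest to $t$ on the left or one of the $m+1$ nearest on the right. By symmetry, this has probability at most $2(m+1)/(n+1)\le 6/B$. Averaging over $t$ gives $\E_{X,D}[\ell_j/(2C)]\le 6/B$. It follows that
\[
\E_{X,D}(\ell_j/2)^{2\beta}\le C^{2\beta}(6/B)^{\min\{1,2\beta\}},
\]
by Jensen's inequality if $2\beta\le1$, and because $\ell_j/(2C)\le1$ otherwise. Finally,
\[
(w(z)-p^*)^2\le 2L^2\big(\|\hat h-h\|^{2\beta}+\|z-\hat h\|^{2\beta}\big)\le 2L^2\Big(\|\hat h-h\|^{2\beta}+\sum_{j=1}^r(\ell_j/2)^{2\beta}\Big).
\]
Take expectations, use $\E_X\|\hat h-h\|^{2\beta}\le e_h^\beta$, and substitute into~\eqref{eq:proj}. \qed

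\end{document}
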